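\documentclass[fleqn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{[}{]}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\newcommand{\cond}[1]{\ensuremath{\langle\mathbf{#1}\rangle}}

\title{A short proof of the consistency theorem\\ for data-driven goodness-of-fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Langovoy's master consistency theorem for data-driven tests of Neyman's type. Both halves of the theorem are derived from the inequality that defines the selection rule. Under an alternative the argument takes one line, and needs no central limit theorem, no rate in the law of large numbers and no upper bound on the model dimension. Under the null hypothesis it shows that the smallest model is selected with probability tending to one. We also make explicit three assumptions on which the original proof relies, and show that the theorem fails if any one of them is omitted.
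\end{abstract}

\section{Introduction}

A goodness-of-fit test should remain stable when the null hypothesis is true and react to as many departures from it as possible. The smooth test of \cite{Neyman} looks for departures in finitely many directions, fixed beforehand. \cite{Ledwina} let the data decide how many directions to use, by means of the rule of \cite{Schwarz}. Consistency with a growing number of candidate directions was proved by \cite{KL}, and asymptotic optimality by \cite{IL}. See \cite{Kallenberg} for other penalties and \cite{HS} for a recent application.

\cite{L} placed these tests in a common framework, that of NT-statistics, which allows indirect and dependent observations and general penalties; see also \cite{Lreport}. His main result, Theorem 3 of \cite{L}, is a consistency theorem for the whole class. Its proof first locates the selected dimension, and then estimates the test statistic separately on each value that this dimension can take.

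A different line of work concerns rate-optimal specification tests in regression. There, \cite{GL} bound the power by observing that the selected statistic is at least as large as any candidate statistic minus its penalty. Their observation is our starting point.

\subsection{Main contributions}

Let $T_k\ge0$ be the statistic of dimension $k$, let $\Delta_k\ge0$ be its penalty, normalized by $\Delta_1=0$, and let $S$ maximize $T_k-\Delta_k$. Then
\[
T_S\ \ge\ T_k-\Delta_k+\Delta_S\qquad\text{for every candidate }k.
\]
We derive the consistency theorem from this inequality, with no auxiliary lemma and no cited result.

Under an alternative, we choose a $k$ that detects it and discard $\Delta_S$. This is the bound of Guerre and Lavergne. It makes the value of $S$ irrelevant, and so removes four steps of the original proof: the proof by the central limit theorem that $S$ is large enough (Proposition 1 there), the quantitative estimate for the sample mean (Lemma 2 there), the monotonicity of $T_k$ in $k$, and the union bound over all dimensions. The growth restriction required by that union bound disappears as well.

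Under the null hypothesis, we choose $k=1$ and discard $T_1$. We sum the resulting bounds over large dimensions, as Langovoy does, and observe that the same bounds exclude every fixed dimension above one. Hence $T_S=T_1$ with probability tending to one, and no separate tail estimate for $T_S$ is needed.

The printed statement in \cite{L} leaves out three assumptions that its proof uses, the main one being the existence of a proper majorant. We state them in Theorem \ref{main}, each in a form no stronger than the original proof needs. Proposition \ref{sharp} shows that the theorem is false without any one of them. The examples serve only this purpose and are not part of the proof.

\subsection{Paper outline}

Sections \ref{sNT} and \ref{sSel} recall NT-statistics and selection rules, and record the inequality above. Section \ref{sAlt} treats alternatives and Section \ref{sNull} the null hypothesis. Section \ref{sMain} contains the consistency theorem. The proofs are in the Appendix. Definitions 1--4 and the labelled conditions are taken from \cite{L}.

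\section{NT-statistics}\label{sNT}

\subsection{Statistics of fixed dimension}

We observe $Y_1,\dots,Y_n$ with values in a measurable space $\mathbb{Y}$. They may be dependent, and the hypothesis may concern other, unobserved variables. We write $P_0$ for probabilities under the null hypothesis and $P$ for probabilities under a fixed alternative. Unless stated otherwise, limits are taken as $n\to\infty$.

\begin{definition}\textbf{(NT-statistics).}
Let $l_1,l_2,\ldots:\mathbb{Y}\to\R$ be measurable. Suppose that under a known reference law on $\mathbb{Y}$, usually the null law of one observation, each vector $(l_1,\dots,l_k)$ is centered and has an invertible covariance matrix, with inverse $L_k$. The \emph{NT-statistic} of dimension $k$ is
\[
T_k=n\,(\overline l_1,\dots,\overline l_k)\,L_k\,(\overline l_1,\dots,\overline l_k)^T,
\qquad \overline l_j=\frac1n\sum_{i=1}^n l_j(Y_i).
\]
\end{definition}

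The matrix $L_k$ is positive definite. If $\lambda_k>0$ denotes its smallest eigenvalue, then
\begin{equation}\label{pos}
T_k\ \ge\ n\lambda_k\,\overline l_k^{\,2}\ \ge\ 0 .
\end{equation}
We use no other algebraic property of $T_k$.

\subsection{An example}

\noindent\textbf{Example 1. Gaussian sequences.}
Let $\mathbb{Y}=\R^{\N}$ and let $l_j$ be the $j$-th coordinate. Let the $Y_i$ be i.i.d., with independent normal coordinates of variance one. Under $P_0$ all means are zero. Under $P$ the second mean is one and the others are zero. Here $L_k$ is the identity matrix, $\lambda_k=1$, and $T_k$ has the $\chi^2_k$ distribution under $P_0$. $\Box$

\section{Data-driven tests and model selection}\label{sSel}

\subsection{Selection rules}

\begin{definition}\textbf{(Penalty and selection rule).}
Let $d(n)\to\infty$ be positive integers. A \emph{penalty} is a function $\pi:\N\times\N\to\R$ such that $\pi(1,n)<\dots<\pi(d(n),n)$ and
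\[
\Delta(k,n):=\pi(k,n)-\pi(1,n)\to\infty\qquad\text{for each fixed }k\ge2 .
\]
The \emph{selection rule} $S$ is the smallest maximizer of $T_k-\pi(k,n)$ over $1\le k\le d(n)$. The \emph{data-driven statistic} is $T_S$.
\end{definition}

\subsection{The selection inequality}

By the definition of $S$, we have $T_S\ge T_k-\Delta(k,n)+\Delta(S,n)$ for all $k\le d(n)$. Since $\Delta(S,n)\ge0$,
\begin{equation}\label{lower}
T_S\ \ge\ T_k-\Delta(k,n),\qquad 1\le k\le d(n);
\end{equation}
compare the display preceding (2.3) in \cite{GL}. Taking $k=1$ instead and using $T_1\ge0$, we get
\begin{equation}\label{pay}
T_S\ \ge\ \Delta(S,n).
\end{equation}

\section{Data-driven NT-tests under alternatives}\label{sAlt}

\subsection{Consistency conditions}

Under $P$, let the observations be distributed as a random variable $Y$. The consistency theorem involves the following conditions.

\begin{itemize}
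\item[\cond{C}] For some $K\ge1$ we have $E_P\,l_j(Y)=0$ for $j<K$, and $C_P:=E_P\,l_K(Y)\ne0$.
\item[\cond{A}] For some sequence $r_n\to\infty$ and each $y>0$, we have $P(|\overline l_K-C_P|\ge y)=O(1/r_n)$.
\end{itemize}
It also limits the size of the penalty by requiring
\begin{equation}\label{small}
\sup_{k\le d(n)}\frac{\pi(k,n)}{n\lambda_k}\to0 .
\end{equation}

\subsection{Divergence of the test statistic}

It is enough to control one sample mean and one penalty.

\begin{theorem}\label{alt}
Suppose that, for some fixed $K$, the mean $\overline l_K$ converges in $P$-probability to a constant $C_P\ne0$, and $\Delta(K,n)=o(n)$. Then $T_S\to\infty$ in $P$-probability.
\end{theorem}

\noindent\textbf{Example 1 (continued).}
Condition \cond{C} holds with $K=2$ and $C_P=1$. Chebyshev's inequality gives \cond{A} with $r_n=n$. By Theorem \ref{alt}, the alternative is detected whenever $\Delta(2,n)=o(n)$, however fast $d(n)$ grows. $\Box$

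\section{Data-driven NT-tests under the null hypothesis}\label{sNull}

\subsection{Proper penalties and majorants}

\begin{definition}\label{weight}\textbf{(Proper weight).}
A penalty is of \emph{proper weight} if there are real arrays $s,t$ and sequences $u_n,m_n\to\infty$ with the following properties. First,
\begin{equation}\label{sandwich}
s(k,n)\le\Delta(k,n)\le t(k,n)\qquad\text{for all }k,n.
\end{equation}
Second, $t(k,n)$ tends to infinity in $n$ for each $k\ge2$, and in $k$ for each $n$. Third,
\[
\sup_{k\le u_n}\frac{s(k,n)}{n\lambda_k}\to0,\qquad
\sup_{k\le m_n}\frac{\pi(k,n)}{n\lambda_k}\to0 .
\]
\end{definition}

From this definition we shall need only (\ref{sandwich}) and $u_n\to\infty$.

\begin{definition}\textbf{(Proper majorant).}
Given a penalty of proper weight, a measurable function $\varphi(k;y)$, nondecreasing in $k$ and decreasing in $y$, is a \emph{proper majorant} if it satisfies two conditions.
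\begin{itemize}
\item[\cond{B1}] For each $\varepsilon>0$ there is an integer $K_\varepsilon$ such that, for all large $n$,
\[
\sum_{K_\varepsilon\le k\le u_n}\varphi(k;s(k,n))<\varepsilon .
\]
\item[\cond{B2}] $P_0(T_k\ge y)\le\varphi(k;y)$ for all $k,n$ and all $y\in[s(k,n),t(k,n)]$.
\end{itemize}
\end{definition}

\noindent\textbf{Example 1 (continued). A penalty of Schwarz type.}
From now on, in this example, $d(n)=u_n=m_n=\lceil\sqrt n\,\rceil$ and $a_n=4+\log n$. The penalty $\pi(k,n)=(k-1)a_n$ satisfies (\ref{small}) and is of proper weight, with $s=t=\pi$. Since $E\exp(\chi^2_k/4)=2^{k/2}$, Markov's inequality gives
\begin{equation}\label{chernoff}
\Pr(\chi^2_k\ge y)\le 2^{k/2}e^{-y/4}\qquad\text{for all }y.
\end{equation}
The right side is a proper majorant, because at $y=s(k,n)$ it is at most $2^{k/2}e^{1-k}$, which is summable in $k$. $\Box$

\subsection{Selection of the smallest model}

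\begin{theorem}\label{null}
Suppose that the penalty is of proper weight, that a proper majorant exists, and that $d(n)\le u_n$. Then $P_0(S=1)\to1$. In particular, $T_S=O_{P_0}(1)$ if and only if $T_1=O_{P_0}(1)$.
\end{theorem}

\begin{remark}
The corresponding conclusion in Theorem 2 of \cite{L} is $S=O_{P_0}(1)$. Selection of the smallest model is well known in particular settings: see \cite{KL} for Schwarz's rule, (3.9) in \cite{GL} for regression, and Theorem 3 of \cite{Ldec} for deconvolution with bounded dimension. Here it follows from the majorant, without a limit law for any $T_k$.
\end{remark}

\section{Consistency theorem}\label{sMain}

As in \cite{L}, the test is called \emph{consistent against} $P$ if $T_S=O_{P_0}(1)$ and $T_S\to\infty$ in $P$-probability. The original proof relies on three assumptions that are not repeated in the statement of the theorem.

\begin{itemize}
\item[(i)] \emph{A proper majorant exists.} This is a hypothesis of Theorem 2 of \cite{L}, from which the null half of the consistency theorem is deduced there.
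\item[(ii)] \emph{The penalty is nonnegative or, more generally, $\liminf\pi(1,n)/n\ge0$.} The proof of Proposition 1 of \cite{L} uses this when it neglects the terms $-\pi(k,n)$ with $k<K$.
\item[(iii)] $T_1=O_{P_0}(1)$. The proof of Theorem 2 of \cite{L} uses $T_k=O_{P_0}(1)$ for every $k$. The case $k=1$ follows from the central limit assumption in Section 4.2 of that paper, applied under $P_0$. It is automatic for i.i.d.\ observations from the reference law, since $T_1$ then has mean one.
\end{itemize}

\begin{theorem}\label{main}\textbf{(Langovoy's consistency theorem).}
Assume (i)--(iii). Let the penalty be of proper weight and satisfy (\ref{small}), and let $d(n)\le u_n$. Then the test based on $T_S$ is consistent against every alternative $P$ that satisfies \cond{C} and \cond{A}.
\end{theorem}

\begin{remark}
The original statement also requires $d(n)=o(r_n)$ and $d(n)\le m_n$. Neither is needed, and \cond{A} enters only through the weak law $\overline l_K\to_P C_P$. If $T_1\to_d\chi^2_1$ under $P_0$, then $T_S\to_d\chi^2_1$ by Theorem \ref{null}. In that case, rejecting above the upper $\alpha$-quantile of $\chi^2_1$ gives asymptotic level $\alpha$ and power tending to one.
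\end{remark}

\begin{proposition}\label{sharp}
If any one of (i), (ii), (iii) is deleted, Theorem \ref{main} becomes false, even when $d(n)=o(r_n)$ and $d(n)\le m_n$.
\end{proposition}

\section*{Appendix}

\begin{proof}[Proof (Theorem \ref{alt})]
Once $d(n)\ge K$, inequalities (\ref{lower}) and (\ref{pos}) give
\[
T_S/n\ \ge\ \lambda_K\,\overline l_K^{\,2}-\Delta(K,n)/n\ \to_P\ \lambda_K C_P^2>0 .
\]
Hence $T_S\to_P\infty$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{null})]
By (\ref{pay}), the event $S=k$ implies $T_k\ge\Delta(k,n)$. So (\ref{sandwich}) and \cond{B2} give, for all $k$ and $n$,
\begin{equation}\label{each}
P_0(S=k)\ \le\ \varphi(k;\Delta(k,n))\ \le\ \varphi(k;s(k,n)).
\end{equation}

Fix $k\ge2$ and $\varepsilon>0$. The terms of the sum in \cond{B1} are nonnegative by (\ref{each}), and $u_n\to\infty$. A single term of one such sum therefore supplies fixed $j\ge k$ and $y$ with $\varphi(j;y)<\varepsilon$. For large $n$ we have $\Delta(k,n)\ge y$, and then $P_0(S=k)\le\varphi(j;y)<\varepsilon$ by (\ref{each}) and the monotonicity of $\varphi$. Thus $P_0(S=k)\to0$ for each $k\ge2$.

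Since $S\le d(n)\le u_n$, it follows from (\ref{each}) and \cond{B1} that, for every $\varepsilon>0$,
\[
P_0(S\ne1)\ \le\sum_{2\le k<K_\varepsilon}P_0(S=k)+\sum_{K_\varepsilon\le k\le u_n}\varphi(k;s(k,n))\ \le\ o(1)+\varepsilon .
\]
So $S=1$, and hence $T_S=T_1$, with probability tending to one.
\end{proof}

\begin{proof}[Proof (Theorem \ref{main})]
Theorem \ref{null}, with (i) and (iii), gives $T_S=O_{P_0}(1)$. Conditions \cond{C} and \cond{A} give $\overline l_K\to_P C_P\ne0$, while (\ref{small}) and (ii) give $\Delta(K,n)=o(n)$. So $T_S\to_P\infty$ by Theorem \ref{alt}.
\end{proof}

The consistency theorem is now proved. We turn to the counterexamples.

\begin{proof}[Proof (Proposition \ref{sharp})]
We modify Example 1 in three ways, always keeping $P$, $r_n=n$ and $d(n)=u_n=m_n=\lceil\sqrt n\,\rceil$. Then \cond{C}, \cond{A} and all the restrictions on $d(n)$ hold. In each case $s$ and $\pi$ increase in $k$ and are $o(n)$ at $k=d(n)$, and $t$ diverges as Definition \ref{weight} requires. So each penalty is of proper weight and satisfies (\ref{small}).

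\emph{Without (i).} Take $\pi(k,n)=a_n\log k$ and $s=t=\pi$. Assumptions (ii) and (iii) hold. Under $P_0$, Chebyshev's inequality gives $T_{d(n)}/d(n)\to1$ in probability. By (\ref{lower}),
\[
T_S\ \ge\ T_{d(n)}-a_n\log d(n)\ \to_{P_0}\ \infty .
\]

\emph{Without (ii).} Take $\pi(1,n)=-n^2$ and $\pi(k,n)=(k-1)a_n$ for $k\ge2$, with $s(k,n)=(k-1)a_n$ and $t=\Delta$. The majorant in (\ref{chernoff}) remains proper, and (iii) holds. If $S\ge2$, then $T_{d(n)}\ge T_S\ge n^2$ by (\ref{pay}). Since $E_PT_{d(n)}=d(n)+n$, Markov's inequality gives $P(S\ge2)\to0$. But $T_1$ is $\chi^2_1$ under $P$, so $T_S=O_P(1)$.

\emph{Without (iii).} Under $P_0$, replace the first coordinate of $Y_i$ by $B(i)-B(i-1)$, where $B$ is a standard fractional Brownian motion of Hurst index $3/5$, independent of the other coordinates. The law of each $Y_i$ is unchanged, and $B(n)$ is centered normal with variance $n^{6/5}$. Put $v=n^{1/5}\ge1$. Then $T_1/v$ is $\chi_1^2$, and $T_k/v$ is bounded above by a $\chi^2_k$ variable. Take $\pi(k,n)=4(k-1)v^2$ and $s=t=\pi$, so that (ii) holds. Condition \cond{B2} concerns only the point $y=4(k-1)v^2$, where (\ref{chernoff}) gives
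\[
P_0(T_k\ge y)\ \le\ 2^{k/2}e^{-(k-1)v}\ \le\ \sqrt2\,e^{-(k-1)v/2}\ \le\ \sqrt2\,e^{-\sqrt y/4}.
\]
Let $\varphi(k;y)$ be the last expression, extended to $y<0$ as a decreasing function of $y$. Condition \cond{B1} holds because $\sum_k e^{-\sqrt{k-1}/2}<\infty$, so (i) holds. Yet (\ref{lower}) gives $T_S\ge T_1\to_{P_0}\infty$.
\end{proof}

\end{document}
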